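# Ensemble Diversity as the Quadratic Term of a Power Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Ortega, Cabañas and Masegosa bound the loss of an ensemble in terms of the average loss of its members minus a diversity term. Their theorem covers the squared, cross-entropy and 0-1 losses, with a different argument for each. We prove all three cases with one computation. Each loss is a power series with nonnegative coefficients in a suitable error variable, and the diversity is exactly what averaging saves in the quadratic term. The proof uses only the series of the logarithm and the sign of a product. The higher-order terms give the exact slack of the cross-entropy bound and a full proof of its tighter variant. We also derive the associated PAC-Bayes bound from first principles.

## 1 Introduction

An ensemble benefits from disagreement among its members. For regression, Krogh and Vedelsby (1995) made this exact: the ensemble error is the average individual error minus the variance of the predictions. The main result of Ortega et al. (2022, Theorem 1) extends this, as an upper bound, to averaged probabilistic classifiers and to weighted majority votes.

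Their proof expands squares for regression, estimates a Taylor remainder for the cross-entropy, and applies a second-order Markov inequality to the vote. They remark that it is surprising for such different arguments to produce the same formula.

In this work, one argument replaces the three. We expand each loss around zero error rather than around the mean prediction of the ensemble. All coefficients are then nonnegative, so the member losses and the ensemble loss can be compared term by term, and there is no remainder to estimate. Our contribution is this proof; the bounds themselves are due to the authors cited below. Section 4 states the results, and the appendices prove them without using any result from those works.

## 2 Related Work

### Decompositions of the Ensemble Loss

The squared-loss identity is due to Krogh and Vedelsby (1995), and the cross-entropy bound to Masegosa (2020). The 0-1 bound of Ortega et al. (2022) rewrites the second-order bound of Masegosa et al. (2020). Like them, we use the classical observation that a wrong vote needs at least half of the weight on wrong voters (Langford and Shawe-Taylor, 2002).

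Wood et al. (2023) obtain exact decompositions for many losses. For the cross-entropy, however, their combiner is a normalized geometric mean, whereas the theorem studied here concerns the arithmetic mean.

### Second-Order Jensen Inequalities

Masegosa (2020) obtains the cross-entropy bound and its tighter variant from Liao and Berg (2019). Their argument uses Taylor's theorem and, for the tighter constant, a separate monotonicity lemma. Futami et al. (2021) prove a different second-order bound, also from a Taylor remainder.

The shortest earlier route to the cross-entropy case that we know is Jensen's inequality for strongly convex functions (Merentes and Nikodem, 2010; Rajba and Wąsowicz, 2011). One differentiates twice to check that $-\log t-t^2/(2m^2)$ is convex on $(0,m]$, and applies Jensen's inequality to it. Section 5 compares that route with ours.

### Power Series

Studying a Jensen gap through a power series is an established idea (Walker, 2014; Dragomir, 2014; Abramovich and Persson, 2016). The expansion of the cross-entropy in powers of $1-p$ has also been used to design losses (Feng et al., 2020; Leng et al., 2022). What we add is that, with the variable $1-p/\max p$ for the cross-entropy, all three diversity measures of Ortega et al. are exactly the quadratic terms of such expansions.

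## 3 Preliminaries

Let $\nu$ be a distribution on $\mathcal X\times\mathcal Y$, and let $D$ be an i.i.d. sample of size $n$ from $\nu$. The predictors are indexed by a finite set $\Theta$, and an ensemble is a distribution $\rho$ on $\Theta$. We write $\mathbb E_\rho$ and $\mathbb V_\rho$ for the mean and variance over $\theta\sim\rho$, omitting members of weight zero.

At a point $(x,y)$, let $h_\theta=h(x;\theta)$ be the prediction of a regressor or classifier. For probabilistic classifiers, let $p_\theta=p(y\mid x,\theta)$ and $m=\max_\theta p_\theta$. As in Ortega et al. (2022), we assume $0<m\le1$. The three settings are the following.

| Setting | Member loss $\ell(\theta)$ | Ensemble loss $\ell(\rho)$ | $f_\theta$ | $\alpha$ |
|---|---|---|---|---|
| sq | $(y-h_\theta)^2$ | $(y-\mathbb E_\rho[h_\theta])^2$ | $h_\theta$ | $1$ |
| 0/1 | $\mathbb 1(h_\theta\ne y)$ | $\mathbb 1(\mathrm{MV}_\rho\ne y)$ | $\mathbb 1(h_\theta=y)$ | $4$ |
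| ce | $-\log p_\theta$ | $-\log\mathbb E_\rho[p_\theta]$ | $p_\theta/(\sqrt2\,m)$ | $1$ |

Here $\mathrm{MV}_\rho$ is a label of largest $\rho$-weight. The number of labels and the tie-breaking rule are arbitrary. The expected losses and the diversity are

$$L(\theta)=\mathbb E_\nu[\ell(\theta)],\qquad L(\rho)=\mathbb E_\nu[\ell(\rho)],\qquad \mathbb D(\rho)=\mathbb E_\nu[\mathbb V_\rho(f_\theta)].$$

Ortega et al. define the 0-1 diversity with $\mathbb 1(h_\theta\neq y)$, which has the same variance as our $f_\theta$. Averaging over $D$ in place of $\nu$ gives $\hat L(\theta,D)$ and $\hat{\mathbb D}(\rho,D)$.

## 4 Diversity and Power Series

### 4.1 Why Do Three Losses Obey the Same Bound?

**Theorem 1** (Ortega et al., 2022, Theorem 1). *In each setting of Section 3 and for every $\rho$,*

$$L(\rho)\le\alpha\big(\mathbb E_\rho[L(\theta)]-\mathbb D(\rho)\big),$$

*with equality for the squared loss.*

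Appendix A proves this in the form $L(\rho)/\alpha+\mathbb D(\rho)\le\mathbb E_\rho[L(\theta)]$. This form needs no integrability assumption, and it gives the statement whenever the difference is defined.

The idea is as follows. A member with error $u$ pays $\sum_k a_ku^k$, with $a_k\ge0$. Combining the members replaces each $\mathbb E_\rho[u^k]$ by $\mathbb E_\rho[u]^k$. This increases no term, and it lowers the quadratic term by $a_2\mathbb V_\rho(u)$, which is the diversity. The factor $4$ is the cost of rounding the average error to a vote.

### 4.2 What Do the Higher-Order Terms Contribute?

Only the cross-entropy has terms beyond the quadratic one. With $u=1-p_\theta/m$ and $\mathbb E_\rho[L(\theta)]<\infty$, the same computation gives the exact slack of Theorem 1:

$$\mathbb E_\rho[L(\theta)]-\mathbb D(\rho)-L(\rho)=\sum_{k\ge3}\frac1k\,\mathbb E_\nu\Big[\mathbb E_\rho[u^k]-\mathbb E_\rho[u]^k\Big].$$

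Bounding each of these terms by the variance yields the tighter inequality that Ortega et al. use in their experiments.

**Theorem 2** (Masegosa, 2020). *For the cross-entropy, let $\mu=\mathbb E_\rho[p_\theta]$ and*

$$c(m,\mu)=\frac{\log\mu-\log m}{(m-\mu)^2}+\frac1{\mu(m-\mu)}.$$

*Then*

$$L(\rho)+\mathbb E_\nu\big[c(m,\mu)\,\mathbb V_\rho(p_\theta)\big]\le\mathbb E_\rho[L(\theta)],$$

*where the integrand is zero when the variance is zero.*

Ortega et al. justify this by a reference to Liao and Berg (2019). Appendix B obtains it from the identity already used for Theorem 1.

### 4.3 How Does the Bound Pass to a Sample?

Following Ortega et al. (2022), define the tandem loss

$$T(\theta,\theta')=\ell(\theta)-f_\theta(f_\theta-f_{\theta'}),$$

and let $\hat T(\theta,\theta')$ be its average over $D$. For a prior $\pi$, $\lambda>0$ and $\xi\in(0,1)$, set

$$G(\theta,\theta')=\lambda n\big(\mathbb E_\nu[T(\theta,\theta')]-\hat T(\theta,\theta')\big),\qquad \epsilon=\log\frac{\mathbb E_D\,\mathbb E_{\pi\times\pi}[e^{G}]}{\xi}.$$

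We take $\epsilon=\infty$ if $T$ is not $\nu$-integrable for some pair in the support of $\pi$.

**Theorem 3** (Ortega et al., 2022, PAC-Bayes bounds). *Let $\pi$ be independent of $D$. Then $\epsilon>0$, and with probability at least $1-\xi$, every $\rho$ satisfies*

$$L(\rho)\le\alpha\Big(\mathbb E_\rho[\hat L(\theta,D)]-\hat{\mathbb D}(\rho,D)+\frac{2\,KL(\rho\,\|\,\pi)+\epsilon}{\lambda n}\Big).$$

This is their $\epsilon$ up to a misprint. Their displayed exponent has the factor $\lambda$, whereas the theorem they invoke (Germain et al., 2016) produces $\lambda n$. Appendix C gives the usual change-of-measure argument for completeness, and we claim no novelty for it.

## 5 Discussion and Limitations

The three original arguments reduce to one term-by-term comparison. It needs no Taylor remainder, no Markov inequality and no convexity theory. Apart from taking expectations, its only analytic input is the series $-\log(1-t)=\sum_{k\ge1}t^k/k$.

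Theorem 1 was already elementary, so the possible saving is limited. If the second-derivative test and Jensen's inequality are taken as given, the strong-convexity route to the cross-entropy case alone is about as short as ours. Our proof does without those two results and without the auxiliary convex function, since the diversity is read directly from the loss. It also gives Theorem 2, which that route misses because the best modulus of strong convexity of $-\log$ on $(0,m]$ is $1/(2m^2)$.

The method needs nonnegative coefficients, so it does not cover every convex loss. It also leaves $\alpha=4$ unchanged, as any proof must. Give weight $w>1/2$ to a classifier that is always wrong, and the rest to one that is always right. Then $L(\rho)=1$ and $\mathbb E_\rho[L(\theta)]-\mathbb D(\rho)=w^2$, which tends to $1/4$ as $w\downarrow1/2$.

## Appendix A: Why Do Three Losses Obey the Same Bound?

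### Proof of Theorem 1

Fix $(x,y)$. Define an error $u=u_\theta$ and a series $\varphi(t)=\sum_ka_kt^k$, with all $a_k\geq0$, as follows.

| Setting | $u$ | $\varphi(t)$ |
|---|---|---|
| sq | $h_\theta-y$ | $t^2$ |
| 0/1 | $\mathbb 1(h_\theta\ne y)$ | $t^2$ |
| ce | $1-p_\theta/m\in[0,1]$ | $-\log\big(m(1-t)\big)=-\log m+t+\frac{t^2}2+\frac{t^3}3+\cdots$ |

In the last row, both sides are $+\infty$ at $t=1$. In every row, $\ell(\theta)=\varphi(u)$ and $\mathbb V_\rho(f_\theta)=a_2\mathbb V_\rho(u)$.

Let $w=\mathbb E_\rho[u]$. For sq and ce, $\ell(\rho)=\varphi(w)$ by definition. A wrong vote requires $w\ge\frac12$, so for 0/1 we have $\ell(\rho)\le4\varphi(w)$.

Now compare $\mathbb E_\rho[u^k]$ with $w^k$. They agree for $k\le1$, and $\mathbb E_\rho[u^2]=w^2+\mathbb V_\rho(u)$. Higher powers occur only for ce, where $u\ge0$. There $\mathbb E_\rho[u^k]\ge w^k$ by induction, because $u-w$ and $u^k-w^k$ have the same sign and hence

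$$\mathbb E_\rho[u^{k+1}]-w\,\mathbb E_\rho[u^k]=\mathbb E_\rho\big[(u-w)(u^k-w^k)\big]\ge0.\tag{A.1}$$

Therefore

$$\mathbb E_\rho[\ell(\theta)]=\sum_ka_k\,\mathbb E_\rho[u^k]\;\ge\;\varphi(w)+a_2\mathbb V_\rho(u)\;\ge\;\frac{\ell(\rho)}\alpha+\mathbb V_\rho(f_\theta),$$

with equality throughout for sq. All terms are nonnegative, so we may apply $\mathbb E_\nu$. This gives $\mathbb E_\rho[L(\theta)]\ge L(\rho)/\alpha+\mathbb D(\rho)$, with equality for sq. ∎

## Appendix B: What Do the Higher-Order Terms Contribute?

### Proof of Theorem 2

Fix $(x,y)$ and keep the ce notation of Appendix A. Put $\Delta_k=\mathbb E_\rho[u^k]-w^k$. Since $\Delta_0=\Delta_1=0$,

$$\mathbb E_\rho[\ell(\theta)]=\ell(\rho)+\sum_{k\ge2}\frac{\Delta_k}k .$$

It suffices to show that the sum is at least $c(m,\mu)\mathbb V_\rho(p_\theta)$ and then apply $\mathbb E_\nu$. Note that $\Delta_2=\mathbb V_\rho(p_\theta)/m^2$. The claim is clear if $\Delta_2=0$, so assume $\Delta_2>0$, which implies $0<w<1$.

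We have $u^k-w^k=(u-w)(u^{k-1}+\dots+w^{k-1})$, and the last factor is at least $w^{k-1}$. The identity in (A.1) thus gives

$$\Delta_{k+1}\ge w\Delta_k+w^{k-1}\Delta_2 .$$

By induction, $\Delta_k\ge(k-1)w^{k-2}\Delta_2$ for $k\ge2$. Summing and using $\mu=m(1-w)$,

$$\sum_{k\ge2}\frac{\Delta_k}k\ge\frac{\Delta_2}{w^2}\sum_{k\ge1}\Big(1-\frac1k\Big)w^k=\frac{\Delta_2}{w^2}\Big(\frac w{1-w}+\log(1-w)\Big)=c(m,\mu)\,\mathbb V_\rho(p_\theta).\qquad∎$$

## Appendix C: How Does the Bound Pass to a Sample?

### Proof of Theorem 3

We may assume $\epsilon<\infty$. Let $Z=\mathbb E_{\pi\times\pi}[e^G]$. Since $\mathbb E_D[G]=0$ and $e^G\ge1+G$, we have $\mathbb E_D[Z]\ge1$, so $\epsilon>0$. By Markov's inequality, $Z\le e^\epsilon$ with probability at least $1-\xi$. This event does not depend on $\rho$.

On this event, take any $\rho$ with $KL(\rho\|\pi)<\infty$, since otherwise there is nothing to prove. On the support of $\rho\times\rho$, put

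$$X=G(\theta,\theta')-\log\frac{\rho(\theta)\rho(\theta')}{\pi(\theta)\pi(\theta')}-\epsilon .$$

Using $X\le e^X-1$,

$$\mathbb E_{\rho\times\rho}[G]-2\,KL(\rho\|\pi)-\epsilon=\mathbb E_{\rho\times\rho}[X]\le Ze^{-\epsilon}-1\le0 .$$

At every point, $\mathbb E_{\rho\times\rho}[T]=\mathbb E_\rho[\ell(\theta)]-\mathbb V_\rho(f_\theta)$. Dividing the last display by $\lambda n$ therefore gives

$$\mathbb E_\rho[L(\theta)]-\mathbb D(\rho)\le\mathbb E_\rho[\hat L(\theta,D)]-\hat{\mathbb D}(\rho,D)+\frac{2\,KL(\rho\|\pi)+\epsilon}{\lambda n}.$$

Theorem 1 completes the proof. ∎
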